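# Quantum Junta Testing with Few Irrelevant Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Bao, Gao, and Yao determined the quantum query complexity of testing $k$-juntas on $n\ge2k$ bits or qubits. We study how far the hypothesis $n\ge 2k$ can be relaxed, and whether two-sided error is necessary. Write $n=k+m$ with $1\le m\le k$. For distance parameter $\varepsilon$, put $\delta=\varepsilon$ for Boolean functions and $\delta=\varepsilon^2$ for unitaries and channels. For sufficiently large $k$ and $2^{-k/16}\le\varepsilon\le\varepsilon_0$, where $\varepsilon_0>0$ is an absolute constant, we prove the following.

- **Channels and forward-only unitaries.** For every $m$, the complexity is $\Theta\big(m\log^2(2k/m)/(\delta\log k)\big)$. The known rate $k/(\delta\log k)$ therefore persists exactly when $m=\Omega(k)$.
- **Boolean functions and unitaries with inverse access.** The rate $\Theta(\sqrt{k/\delta})$ persists, with no logarithmic loss, for all $m\ge\sqrt{\delta k}\log(2+\delta k)$. For $m\le(\delta k)^{1/2-\eta}$ with $\eta>0$ fixed, the complexity is $\Theta(m\log(2+\delta k)/\delta)$. Between these ranges our bounds differ by a factor $O(\log 2m)$.
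- **One-sided error.** For every $m$, the complexity is $\Theta(m\log(2k/m)/\delta)$ in the first two settings and $\Theta\big(\min\{\sqrt{km/\delta},\,m\log(2+\delta k/m)/\delta\}\big)$ in the other two.

The two-sided lower bounds use priors given by the spectral measures of a cyclic shift and of the same shift weakly coupled to one extra state. A compressed-oracle argument shows that these priors remain indistinguishable far beyond the degree to which their moments agree.

## 1 Introduction

A $k$-junta is a function, unitary, or channel that involves at most $k$ of its $n$ coordinates. Quantum junta testers are known for functions [AS07, ABRW16], unitaries [CNY23], and channels [BY25]. Bao, Gao, and Yao [BGY26] found the optimal costs when $n\ge2k$. At constant distance, the cost is $\Theta(\sqrt k)$ if the oracle can be inverted and $\Theta(k/\log k)$ otherwise.

When $m=n-k$ is small, the task is to decide whether a large system contains $m$ idle coordinates. Classically, $\Omega(k)$ queries are needed already for $m=1$ [CG04]. The quantum situation differs, since $O(\log k)$ Fourier samples distinguish those classical hard instances [AS07]. Adjoining plainly relevant coordinates to the instances of [BGY26] gives lower bounds of only $\Omega(\sqrt m)$ and $\Omega(m/\log m)$. This leads to the following question.

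> *How many irrelevant variables does it take for quantum junta testing to reach its full complexity, and what does testing cost below that point?*

### 1.1 Main results

We call Boolean functions and unitaries with inverse access the *reversible settings*. Forward-only unitaries and channels are the *forward settings*. All three theorems assume that

$$k\text{ is sufficiently large},\qquad n=k+m,\qquad 1\le m\le k,\qquad 2^{-k/16}\le\varepsilon\le\varepsilon_0, \tag{1}$$

where $\varepsilon_0>0$ is an absolute constant. We put $\delta=\varepsilon$ for Boolean functions and $\delta=\varepsilon^2$ otherwise.

**Theorem 1.1 (Forward settings).** *Under (1), the query complexity of testing $k$-juntas in either forward setting is*
$$\Theta\left(\frac{m\log^2(2k/m)}{\delta\log k}\right).$$
*It is attained by a nonadaptive tester without ancillas.*

Thus the hypothesis $n\ge2k$ can be weakened to $n\ge(1+\Omega(1))k$ in these settings, and no further. The reversible settings need far fewer irrelevant variables.

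**Theorem 1.2 (Reversible settings).** *Assume (1) and let $\ell=\log(2+\sqrt{\delta k}/m)$. The query complexity of testing $k$-juntas in either reversible setting is*
$$O\left(\min\left\{\sqrt{\frac k\delta},\ \frac{m\ell}{\delta}\right\}\right)\qquad\text{and}\qquad\Omega\left(\min\left\{\sqrt{\frac k\delta},\ \frac{m\ell}{\delta}\cdot\frac{\ell}{\ell+\log m}\right\}\right).$$
*The lower bound allows controlled queries. In particular, the complexity is*

1. *$\Theta(\sqrt{k/\delta})$ if $m\ge\sqrt{\delta k}\log(2+\delta k)$;*
2. *$\Theta(m\log(2+\delta k)/\delta)$ if $m\le(\delta k)^{1/2-\eta}$ for a fixed $\eta>0$.*

For $m$ between these two ranges, a factor $O(\log 2m)$ separates the bounds. We do not close this gap.

A tester has *one-sided error* if it accepts every $k$-junta with certainty.

**Theorem 1.3 (One-sided error).** *Under (1), the query complexity of testing $k$-juntas with one-sided error is*
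$$\Theta\left(\frac m\delta\log\frac{2k}m\right)\qquad\text{and}\qquad\Theta\left(\min\left\{\sqrt{\frac{km}\delta},\ \frac m\delta\log\Big(2+\frac{\delta k}m\Big)\right\}\right)$$
*in the forward and reversible settings, respectively.*

At $n=2k$ these rates are $k/\delta$ and $k/\sqrt\delta$, so neither optimal rate of [BGY26] is achievable with one-sided error. At constant distance and $m\le k^{1/2-\eta}$, all three theorems give $\Theta(m\log k)$. There, inverse queries, adaptivity, ancillas, and two-sided error together save only a constant factor.

| Setting | $n\ge2k$ [BGY26] | $n=k+m$ (this work) |
|---|---|---|
| Forward | $\Theta(k/\log k)$ | $\Theta(m\log^2(2k/m)/\log k)$ |
| Reversible | $\Theta(\sqrt k)$ | $\Theta(\sqrt k)$ if $m\ge\sqrt k\log k$; $\Theta(m\log k)$ if $m\le k^{1/2-\eta}$ |
| One-sided, all settings | not treated | $\Theta(m\log(2k/m))$ |

*Table 1: Query complexity at a small constant distance.*

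### 1.2 Technical overview

**Tables with zero columns.** We encode a Boolean table in the oracle so that a query reads one row and a zero column is an irrelevant variable. Each column has a random density. In the NO case all densities are $\Omega(\delta/m)$, and in the YES case a fraction of order $m/k$ of them vanish. By Chebyshev's extremal inequality, two such priors share at most $O(\sqrt{m/\delta}\log(2k/m))$ moments. This limits the column-by-column moment matching of [BGY26].

**Priors from a cycle.** We obtain the density $\sin^2\theta$ of a column by measuring an eigenvalue $e^{i\theta}$ of a hidden unitary. For the NO prior, this is a signed shift on a cycle of length $L\approx\sqrt{m/\delta}$, whose spectrum avoids $\pm1$. For the YES prior, we couple the far half of the cycle to one extra state, which creates the eigenvalue $1$.

In the compressed-oracle picture, each query moves one hidden walker per column. We show that about $q^2/L^2$ walkers reach the far half after $q$ queries, apart from a Gaussian tail. A direct hybrid argument would lose the square root of this number. We avoid the loss through a conservation law: a column of density zero never has a one recorded in the database. Projecting onto the states that obey this law cancels the leading error term.

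**Upper bounds and one-sided error.** On a far input, the number of unseen coordinates decays at rate $\delta/m$ per sample. Our testers combine this decay with the reversible tester of [BGY26], with a product of copies of their Fejér statistic, or with amplitude amplification. The one-sided lower bounds use tables in which every small set of rows misses $m$ columns.

### 1.3 Related work

**Junta lower bounds.** The closest work is [BGY26]. We use its reduction to union size testing and its classicalization theorem, which builds on [TW25], and we adapt its parity-address construction. At constant distance, the bound $\widetilde\Omega(\sqrt k)$ is due to [BKT20]. Kayal, Magniez, Sen, and Szabó [KMSS26] also prove $\Omega(\sqrt k)$, by a general quantum moment-matching method. Detecting one zero column generalizes surjectivity, for which Beame and Machmouchi [BM12] proved a linear lower bound.

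**Techniques.** Compressed oracles are due to Zhandry [Zha19], and [HM23] treats general product distributions. Lemma 4.2 uses a moving cutoff in the spirit of propagation bounds for bosons [FLS22]. The last step of Lemma 4.3 resembles the tensorization of maximal correlation [Wit75]. The squared logarithm in Theorem 1.1 parallels the rate for support size estimation [WY19]. Section 6 uses a random set-cover gap instance, together with a bound on polynomials with many zeros of the kind used for direct product theorems [KŠW07].

### 1.4 Organization

Section 2 collects definitions and known tools. Section 3 proves all the upper bounds. Section 4 constructs and analyzes the hard priors. Section 5 proves Theorems 1.1 and 1.2, and Section 6 proves Theorem 1.3.

## 2 Preliminaries

### 2.1 Notation and access models

We write $\log$ for the base-two logarithm. Implicit constants are absolute, except for the stated dependence on $\eta$. We use the Chernoff bound in the form $\Pr[W\le\mathbb EW/2]\le e^{-\mathbb EW/8}$ for binomial $W$.

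The definitions follow [BGY26]. A junta unitary or channel acts as the identity outside some $k$ qubits. The distances are:

- for Boolean functions, the fraction of inputs on which they differ;
- for unitaries, $\min_\theta\|e^{i\theta}U-V\|_2/\sqrt{2^{n+1}}$, where $\|\cdot\|_2$ is the Hilbert–Schmidt norm;
- for channels, the Hilbert–Schmidt distance of the Choi states divided by $\sqrt2$.

A tester accepts $k$-juntas and rejects inputs at distance at least $\varepsilon$ from all $k$-juntas, each with probability at least $2/3$. Its cost is its worst-case number of queries.

**Problem 2.1 (Union Size Testing).** Let $n=k+m$ and let $Y$ be a random subset of $[n]$. Distinguish the following cases.

- (YES) Some set of $m$ coordinates is almost surely disjoint from $Y$.
- (NO) Every set of $m$ coordinates meets $Y$ with probability at least $\delta$.

A *reversible sampler* is a unitary, supplied with its inverse, that prepares a state in which measuring one register yields $Y$.

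### 2.2 Known tools

**Fact 2.2 (Reduction [BGY26, Sections 4–6]).** *In each of the four settings, one query produces a sample of a set $Y$. Juntas give YES instances of Problem 2.1, and $\varepsilon$-far inputs give NO instances with threshold $2\delta/3$. In the forward settings this uses no ancillas. In the reversible settings, one query also implements a call to a reversible sampler for such a set, or to its inverse.*

**Fact 2.3 (Reversible sampling [BGY26, Theorem 3.19 and Lemma 2.32]).** *For $1\le k<n$, Problem 2.1 can be solved with error $1/10$ using $O(\sqrt{k/\delta})$ calls to a reversible sampler. An exact sample of $Y$ conditioned on an event of unknown probability $p>0$ costs $O(p^{-1/2})$ calls in expectation.*

**Fact 2.4 (Fejér statistic [BGY26, Proposition 3.3 and Lemma 3.4]).** *For $A>0$ and odd $d\ge3$, there is $g:\mathbb Z_{\ge0}\to[-4^d,4^d]$ such that $\psi(x)=\mathbb E\,g(\mathrm{Poi}(2Ax/d))$ satisfies $\psi(0)=1$ and, for $x>0$,*
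$$0\le\psi(x)\le\min\left\{1-\frac{\min\{Ax,1\}}{128},\ \frac1{Ax}\right\}.$$

**Fact 2.5 (Poisson Poincaré inequality [LP17, Theorem 18.7]).** *Let $Z$ be a bounded function of finitely many independent Poisson variables of total mean $\lambda$. If increasing one variable by one changes $Z$ by at most $b$, then $\operatorname{Var}Z\le\lambda b^2$.*

**Fact 2.6 (Classicalization [BGY26, Theorem 5.11]).** *Consider $\sum_x g_x|x\rangle\langle x|\otimes Z_{f(x)}$, where $Z_j$ is Pauli $Z$ on the $j$th of $M$ data qubits. Draw the phases $g_x$ uniformly and the labels $f(x)$ from a law $p$ on $[M]$, all independently. For every algorithm with $q$ forward queries there is $F:[M]^q\to[0,1]$ such that, for every $p$, its mean acceptance probability equals $\mathbb E_{p^{\otimes q}}F$.*

The influence $\mathrm{Inf}_Z[U]$ is the total squared Pauli coefficient of $U$ on strings acting nontrivially on the set $Z$. If $U$ is diagonal with diagonal $u$, it equals $1-\mathbb E|\mathbb E_Zu|^2$, where $\mathbb E_Z$ averages over the coordinates in $Z$.

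**Fact 2.7 (Influence and distance [BGY26, Lemmas 2.23 and 2.28]).** *If $\mathrm{Inf}_Z[U]\ge\iota$ for all $|Z|\ge n-k$, then $U$ has squared distance at least $\iota/2$ from all $k$-junta unitaries. The same holds for its channel and all $k$-junta channels.*

### 2.3 From tables to juntas

Set $a=\lfloor k/2\rfloor$, $R=2^a$, and $N=n-a-1$. Under (1),
$$m+k/3\le N\le2k,\qquad\delta R\ge k^2 .$$
A row *hits* a set of columns if it has a one in some column of the set. A table $X\in\{0,1\}^{R\times N}$ is a *YES table* if it has at least $m$ zero columns. It is a *NO table* if every set of $m$ columns is hit by at least $4\delta R$ rows.

Appending $m-m'$ zero columns turns YES and NO tables for $m'\le m$ into YES and NO tables for $m$. We call this *padding*.

For $x\in\{0,1\}^a$, $b\in\{0,1\}$, and $y\in\{0,1\}^N$, let
$$f_X(x,b,y)=b\sum_ix_i+\sum_jX_{xj}y_j\pmod 2 .$$
Given phases $g_x$, let $U_{X,g}$ be the diagonal unitary with entries $g_x(-1)^{f_X(x,b,y)}$. The reversible settings use $f_X$ and the self-inverse unitary $U_{X,1}$. The forward settings use $U_{X,g}$, or its channel, with independent uniform phases.

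**Lemma 2.8 (Embedding).** *For every $g$, YES tables give $k$-juntas and NO tables give $\varepsilon$-far inputs.*

*Proof.* A zero column gives an irrelevant coordinate, which proves the first claim. Let $u$ be the diagonal of $U_{X,g}$. Averaging over $b$ shows that $u$ is orthogonal to its translate in any address bit, so each address bit has influence $1/2$. The bit $b$ also has influence $1/2$. The influence of a set of $y$-coordinates is the fraction of rows hitting it.

Hence a NO table gives $\mathrm{Inf}_Z\ge4\delta$ whenever $|Z|\ge m$, and Fact 2.7 applies. For $g\equiv1$, the distance of $f_X$ from the functions independent of $Z$ is
$$\tfrac12\big(1-\mathbb E|\mathbb E_Zu|\big)\ge\tfrac12\big(1-\sqrt{1-4\delta}\big)\ge\delta.\qquad\square$$

**Lemma 2.9 (Random tables).** *Let the rows of $X$ be independent with law $\mathcal D$.*

1. *If $\mathcal D$ hits each set of $m$ columns with probability at least $8\delta$, then $X$ is a NO table with probability at least $0.99$. This hypothesis holds if the entries of a row are independent with means at least $16\delta/m$.*
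2. *For each $q$-query tester in a forward setting, there is a $[0,1]$-valued function $F$ of $q$ rows, independent of $\mathcal D$, such that the mean acceptance probability is $\mathbb E_{\mathcal D^{\otimes q}}F$.*

*Proof.* In part 1, the failure probability is at most $2^Ne^{-\delta R}$ by the Chernoff bound and a union bound. The last assertion follows from $1-e^{-16\delta}\ge8\delta$.

For part 2, apply Fact 2.6 with one label for each $v\in\{0,1\}^N$. To simulate $U_{X,g}$, compute $v\cdot y \bmod 2$ into data qubit $v$ for all $v$, query once, uncompute, and apply the known phase involving $b$. $\square$

## 3 Union Size Testing

Throughout this section, $k$ is large, $1\le m\le k$, and $0<\delta\le1$. A coordinate is *unseen* if no sample so far contains it. In a YES instance, at least $m$ coordinates always remain unseen.

**Lemma 3.1 (Decay).** *In a NO instance, the number $u$ of unseen coordinates after $t$ samples satisfies $\mathbb E[u\,\mathbf 1_{u\ge m}]\le ne^{-t\delta/(2m)}$.*

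*Proof.* If $u\ge m$, the unseen set contains at least $u/(2m)$ disjoint sets of size $m$. The next sample therefore removes at least $u\delta/(2m)$ coordinates in expectation. Now induct on $t$. $\square$

### 3.1 Upper bounds from independent samples

**Theorem 3.2.** *Problem 2.1 can be solved with one-sided error from $O(m\log(2k/m)/\delta)$ samples, and with two-sided error from $O(m\log^2(2k/m)/(\delta\log k))$ samples.*

*Proof.* For the first bound, take $\lceil(2m/\delta)\ln(3n/m)\rceil$ samples and reject if $u<m$. Lemma 3.1 and Markov's inequality give soundness. This also proves the second bound when $m<n^{0.999}$, so assume $m\ge n^{0.999}$.

*Preprocessing.* Replace each sample by a union of $\lceil1/\delta\rceil$ samples, which raises the threshold to $1/2$. Draw $\lceil n^{0.9}\rceil$ such unions, let $V$ be the unseen set, and reject if $|V|<m$. Except with probability $ne^{-n^{0.1}}$, all marginals in $V$ are at most $n^{-0.8}$. Condition on such a set $V$.

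Intersect each later union with $V$, and replace the result by $\varnothing$ if it has more than $4n^{0.2}$ elements. A replacement has probability at most $1/4$ by Markov's inequality. Let $a_j$ be the resulting marginals. In a NO instance, any $m$ of them sum to at least $1/4$.

*The statistic.* Put $r=\lceil\log(n/m)\rceil+1$ and $A=1024m$. Let $d$ be the largest odd integer at most $(\log n)/(40r)$, so $d\ge3$. Draw $r$ independent batches, each of size $\mathrm{Poi}(2A/d)$. Let $N_{ij}$ count the occurrences of $j$ in batch $i$. With $g$ from Fact 2.4, set
$$Z=\sum_{j\in V}\prod_{i=1}^rg(N_{ij}),\qquad\text{so that}\qquad\mathbb EZ=\sum_{j\in V}\psi(a_j)^r .$$
Accept if $Z\ge m-n^{0.8}/2048$.

*Expectation gap.* A YES instance has $\mathbb EZ\ge m$. In a NO instance, let $t$ be the $m$th smallest $a_j$. Then $1/(4m)\le t\le n^{-0.8}$, so $At\ge2$. For $a\le t$ we have $\psi(a)^r\le1-a/(128t)$. The $m$ smallest marginals thus contribute at most $m-1/(512t)$. The others contribute at most $n(At)^{-r}\le m/(At)=1/(1024t)$. Hence $\mathbb EZ\le m-n^{0.8}/1024$.

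*Concentration and cost.* Adding one set to one batch changes $Z$ by at most $8n^{0.2}4^{dr}\le8n^{0.25}$. The expected number of sets is $2Ar/d=O(mr^2/\log n)=O(n)$. Fact 2.5 gives $\operatorname{Var}Z=O(n^{1.5})$, so the error is $O(n^{-0.1})$ by Chebyshev's inequality. Aborting when the total batch size exceeds $100$ times its mean adds error at most $1/100$ and gives the stated sample bound. $\square$

### 3.2 Upper bounds from a reversible sampler

**Theorem 3.3.** *Let $\Lambda=2+\sqrt{\delta k}/m$. Problem 2.1 can be solved with $O(m\log\Lambda/\delta)$ calls to a reversible sampler. With one-sided error, $O(\min\{\sqrt{km/\delta},\,m\log(2+\delta k/m)/\delta\})$ calls suffice.*

*Proof.* *Two-sided error.* Take $\lceil(2m/\delta)\ln(100\Lambda^2)\rceil$ samples. Reject if $u<m$. Otherwise, accept if $u>n/\Lambda^2$, which happens in a NO instance with probability at most $1/100$.

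In the remaining case, restrict the sampler to the unseen coordinates and add one element that is always present. Apply Fact 2.3 with size bound $u-m+1$. This costs $O(\sqrt{n/\delta}/\Lambda)=O(m/\delta)$.

*One-sided error.* Put $u_0=\min\{n,m/\delta\}$. If $n>u_0$, first take $\lceil(2m/\delta)\ln(100\delta n/m)\rceil$ samples. In a NO instance we then have $u\le u_0$ with probability at least $0.99$. Next, repeatedly sample $Y$ conditioned on meeting the unseen set, and reject once $u<m$.

Suppose the conditioning event has probability $p$ in a NO instance. The expected decrease of $u$ is at least $1$ and at least $u\delta/(2mp)$, hence at least their geometric mean. So $\sqrt u$ decreases by at least $\sqrt{\delta/(8mp)}$ in expectation, at expected cost $O(p^{-1/2})$. Summing over rounds, the expected cost is $O(\sqrt{u_0m/\delta})$. Stop and accept after a large constant multiple of this many calls.

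The total cost is $O(\sqrt{km/\delta})$ if $\delta n\le m$, and $O(m\log(2+\delta k/m)/\delta)$ otherwise. In each case this is within a constant factor of the minimum. $\square$

## 4 Hard Priors

A prior $\mu$ on $[0,1]$ defines a random $R\times N$ table. Draw $p_1,\dots,p_N$ independently from $\mu$, and then draw the entries $X_{xj}\sim\mathrm{Bern}(p_j)$ independently.

A *row query* is a unitary $\sum_x|x\rangle\langle x|\otimes O_{x,X_x}$, where the $O_{x,v}$ are known unitaries. Every query in the reversible settings of Section 2.3, controlled or not, has this form.

**Theorem 4.1.** *There are constants $C_1\ge200$ and $c_1>0$ with the following property. Let $r\ge1$ be an integer, let $L\ge C_1r$ be even, and let $0<\gamma\le1$. There are finitely supported priors $\mu_0,\mu_1$ such that, for all $N,R,q\ge1$:*

1. *$\mu_0(\{0\})\ge\gamma C_1^{-r}$, and $\mu_1$ is supported on $[16r^2/L^2,1]$.*
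2. *The laws of $q$ rows under the two priors have total variation distance at most $3Ne^{-L^2/(256q)}$.*
3. *For any algorithm with $q$ row queries, the two mean acceptance probabilities differ by at most*
$$C_1\sqrt{(1+\kappa)\Big(\frac{q\sqrt\gamma}L+\frac q{L^2}\Big)},\qquad\text{where }\ \kappa=\frac{\gamma q^2}{L^2}+\gamma Ne^{-c_1L^2/q}.$$

Throughout this section, put $\sigma=\sqrt\gamma/L$ and $\rho=\sigma+L^{-2}$.

### 4.1 Construction of the priors

Let $\mathcal H_0$ have orthonormal basis $e_\omega$ for $-L/2<\omega\le L/2$, and let $\mathcal H=\mathcal H_0\oplus\mathbb Ce_*$. Write $P$ for the projector onto $\mathcal H_0$. Define
$$Se_\omega=e_{\omega+1}\ \ (\omega<L/2),\qquad Se_{L/2}=-e_{1-L/2},\qquad Se_*=e_* .$$
On $\mathcal H_0$, the eigenphases of $S$ are odd multiples of $\pi/L$.

**The perturbed shift.** Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-1/3,1/3]$ and vanishes outside $[-2/5,2/5]$. Put
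$$v=L^{-1/2}\sum_\omega\chi(\omega/L)e_\omega,\qquad d=S^{-1}v-v,\qquad w=\frac d{\|d\|},$$
$$\bar w=\frac{w+Sw}2,\qquad\Delta=\frac{w-Sw}2 .$$
Smoothness gives $\|d\|=O(1/L)$ and $\|d-Sd\|=O(1/L^2)$. Since $\|d\|_1\ge2L^{-1/2}$, we also have $\|d\|\ge2/L$. Hence $\|\Delta\|=O(1/L)$. Both $w$ and $Sw$ are supported on $|\omega|\ge L/4+1$.

Let $G$ rotate the plane spanned by $e_*$ and $w$ through the angle $\sigma$, from $e_*$ towards $w$, and fix its orthogonal complement. Define $S'=SG$.

Put $\tau=2\tan(\sigma/2)/\|d\|$, so that $\tau=\Omega(\sqrt\gamma)$ and $\tau\le\sqrt\gamma$. From $\|v+d\|=\|v\|$ we get $\langle w,v\rangle=-\|d\|/2$. The component of $e_*+\tau v$ in the rotation plane is therefore $e_*-\tan(\sigma/2)w$, which $G$ maps to $e_*+\tan(\sigma/2)w$. Consequently,
$$G(e_*+\tau v)=e_*+\tau v+\tau d=S^{-1}(e_*+\tau v).$$
So the unit vector $\zeta$ proportional to $e_*+\tau v$ satisfies $S'\zeta=\zeta$.

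**The initial vector.** Let $M=\lfloor L/(40r)\rfloor$, $M'=\lfloor L/20\rfloor$, and $\theta_j=(2j-1)\pi/L$. Define
$$\phi(\theta)=\Big(\frac1{M'}\sum_{s=0}^{M'-1}e^{is\theta}\Big)\prod_{j=1}^r\Big(1-\frac{\sin^2M\theta}{\sin^2M\theta_j}\Big)=\sum_{|\omega|\le L/10}\hat\phi(\omega)e^{i\omega\theta}.$$
Let $\xi$ be the unit vector proportional to $\sum_\omega\hat\phi(\omega)S^\omega e_0=\sum_\omega\hat\phi(\omega)e_\omega$.

The prior $\mu_1$ is the law of $\sin^2\theta$, where $e^{i\theta}$ is obtained by measuring $S$ in the state $\xi$. The prior $\mu_0$ is defined in the same way from $S'$.

*Proof of Theorem 4.1(1).* The function $\phi$ vanishes at $\pm\theta_j$ modulo $\pi$. As $L$ is even, every eigenphase of $S$ with positive probability lies at distance at least $(2r+1)\pi/L$ from $\pi\mathbb Z$. Thus $|\sin\theta|\ge4r/L$.

Since $\sin M\theta_j\ge j/(40r)$, the product in $\phi$ has modulus at most $(40e)^{2r}$. Parseval's identity gives $\sum|\hat\phi(\omega)|^2\le(40e)^{4r}/M'$. Also $\sum\hat\phi(\omega)=\phi(0)=1$, and $v$ is constant on the support of $\xi$. Therefore
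$$\mu_0(\{0\})\ge|\langle\zeta,\xi\rangle|^2\ge\frac{\tau^2}2\cdot\frac{M'}{L(40e)^{4r}}\ge\gamma C_1^{-r}.\qquad\square$$

Let $b_\pm=(|0\rangle\mp i|1\rangle)/\sqrt2$ and define the isometry
$$J=|0\rangle\otimes\frac{S+S^{-1}}2+|1\rangle\otimes\frac{S-S^{-1}}{2i}=\frac{b_+\otimes S+b_-\otimes S^{-1}}{\sqrt2}. \tag{2}$$
Define $J'$ likewise from $S'$. On an eigenvector of phase $\theta$, these maps append the qubit $\cos\theta|0\rangle+\sin\theta|1\rangle$.

*Proof of Theorem 4.1(2).* Apply $J$ to $\xi$ a total of $q$ times. This gives
$$2^{-q/2}\sum_{z\in\{\pm1\}^q}b_{z_1}\otimes\dots\otimes b_{z_q}\otimes S^{z_1+\dots+z_q}\xi ,$$
and measuring the qubits yields $q$ entries of a column. The same holds for $J'$. For $|t|\le L/8$ we have $S'^t\xi=S^t\xi$, because the vector never meets the support of $w$. By Hoeffding's inequality, the two states have squared distance at most $8e^{-L^2/(128q)}$. Take the square root and sum over the columns. $\square$

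### 4.2 The compressed oracle

Purify the algorithm. Add a hidden register $\mathcal H^{\otimes N}$ in the state $\xi^{\otimes N}$. For each address $x$, add a cell $\mathbb C|\bot\rangle\oplus(\mathbb C^2)^{\otimes N}$ in the state $|\bot\rangle$. Set
$$T=|\bot\rangle\otimes I-J^{\otimes N},\qquad\mathsf C_x=I-TT^\dagger,$$
where $\mathsf C_x$ acts on cell $x$ and the hidden register. This reflection exchanges $|\bot\rangle\otimes f$ with $J^{\otimes N}f$.

Let $\mathsf C$ apply $\mathsf C_x$ when the algorithm's address register holds $x$. Let $\mathsf O$ perform the row query using the addressed cell as a computational-basis control, and act trivially on $|\bot\rangle$. The *NO run* replaces each query by $\mathsf{COC}$. The *YES run* uses $T'$ and $\mathsf C'$, built from $J'$.

These runs reproduce the mean acceptance probabilities under $\mu_1$ and $\mu_0$ exactly. Indeed, the NO run is block diagonal in an eigenbasis of the hidden copies of $S$. In the block with phases $\theta_1,\dots,\theta_N$, change basis by $\prod_x\mathsf C_x$. Every cell then starts in $\bigotimes_j(\cos\theta_j|0\rangle+\sin\theta_j|1\rangle)$ and every query becomes $\mathsf O$. This is a purification of the random table. The YES run is treated identically.

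The hidden register of the NO run stays in $\mathcal H_0^{\otimes N}$. We index its basis by vectors $\omega=(\omega_1,\dots,\omega_N)$, with addition modulo $L$, and identify functions of $\omega$ with diagonal operators. Let
$$h(\omega)=\#\{j:|\omega_j|\ge L/4\}.$$

### 4.3 Few walkers reach the far half

**Lemma 4.2 (Propagation bound).** *Every state $\Psi$ occurring in the NO run satisfies*
$$\|h\Psi\|=O\big(q^2/L^2+Ne^{-c_1L^2/q}\big).$$

*Proof.* *A commutator estimate.* Let $W$ be a real function of $\omega$ and $K$ a positive one. Suppose that, for all $\omega$,
$$\mathbb E_z\big(W(\omega+z)-W(\omega)\big)^2\le K(\omega)^2,\qquad\max_zK(\omega+z)\le4K(\omega),$$
where $z$ is uniform on $\{\pm1\}^N$. We claim that
$$\mathsf CW\mathsf C\preceq W+54K. \tag{3}$$

Fix the address and put $D=WT-TW$. By (2), the images under $T$ of different basis vectors have disjoint supports when the cell qubits are written in the basis $b_\pm$. Computing norms one basis vector at a time gives
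$$\|K^{\pm1/2}TK^{\mp1/2}\|\le\sqrt5,\qquad\|K^{-1/2}DK^{-1/2}\|\le2 .$$
In particular, $\|K^{-1/2}\mathsf CK^{1/2}\|\le6$. Since $\mathsf CW\mathsf C-W=\mathsf C(TD^\dagger-DT^\dagger)$, we obtain
$$\|K^{-1/2}(\mathsf CW\mathsf C-W)K^{-1/2}\|\le24\sqrt5<54 .$$
This proves (3).

*A moving potential.* The run applies $\mathsf C$ exactly $t=2q$ times, and no other operation touches the hidden register. Put $\lambda=L^2/(16200t)$. If $\lambda<1$, the bound $h\le N$ suffices. If $\lambda>L/10$, then $|\omega_j|\le L/10+2t<L/4$ throughout, so $h\Psi=0$. Assume now that $1\le\lambda\le L/10$.

Let $g(u)=\lambda^{-1}\ln(1+e^{\lambda u})$ and $F=g^2$. From $0<g'\le\min\{1,\lambda g\}$ and $0<g''\le\lambda g'$ we get
$$0<F'\le\min\{2\sqrt F,\,2\lambda F\},\qquad0<F''\le2\lambda F'. \tag{4}$$
For $0\le s\le t$, define
$$u_{s,j}=\sin^2\frac{\pi\omega_j}L-\frac15-\frac s{5t},\qquad\Phi_s=\sum_jF(u_{s,j}),\qquad\Gamma_s=\sum_jF'(u_{s,j}).$$
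The first two derivatives of $u_{s,j}$ in $\omega_j$ are bounded by $\pi/L$ and $2\pi^2/L^2$. By (4), moving $\omega_j$ by at most one changes $F(u_{s,j})$ and $F'(u_{s,j})$ by a factor at most $e^{2\pi\lambda/L}<2$.

The increment $\Phi_s(\omega+z)-\Phi_s(\omega)$ is a sum of independent terms. By (4) and Taylor's theorem, its variance is at most $8\pi^2\Phi_s/L^2$, and its mean has modulus at most $4\pi^2\lambda\Gamma_s/L^2$. Moreover, $\Phi_s(\omega+z)+\Phi_s(\omega)\le3\Phi_s(\omega)$. Hence (3) applies to $W=\Phi_s^2$ with
$$K=27\,\Phi_s^{3/2}/L+120\,\lambda\Phi_s\Gamma_s/L^2 .$$
Convexity of $F$ gives $\Phi_{s-1}\ge\Phi_s+\Gamma_s/(5t)$, so $\Phi_{s-1}^2\ge\Phi_s^2+6480\lambda\Phi_s\Gamma_s/L^2$. Therefore
$$\mathsf C\Phi_s^2\mathsf C\preceq\Phi_{s-1}^2+1458\,\Phi_{s-1}^{3/2}/L .$$

*Summation.* Let $y_s^4$ be the expectation of $\Phi_s^2$ after $s$ applications of $\mathsf C$. Jensen's inequality gives $y_s^4\le y_{s-1}^4+1458y_{s-1}^3/L$, whence $y_s\le y_{s-1}+365/L$. On the initial support, $u_{0,j}\le-1/10$, so $y_0^2\le Ne^{-\lambda/5}$. Finally, $|\omega_j|\ge L/4$ implies $u_{s,j}\ge1/10$, so $h\le100\Phi_s$. Thus $\|h\Psi\|\le100y_s^2$, which proves the lemma. $\square$

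### 4.4 Comparing one step

Let $Q_1=I-|1\rangle\langle1|\otimes\zeta\zeta^\dagger$. For each $x$ and $j$, let it act on bit $j$ of cell $x$ and on hidden factor $j$, extended by the identity on $|\bot\rangle$. These projectors commute. Let $Q$ be their product.

Since $S'\zeta=\zeta$, in every block where hidden factor $j$ equals $\zeta$, both states exchanged by $\mathsf C'_x$ have no one in column $j$. Hence $Q$ commutes with $\mathsf C'$, and $Q_1J'=J'$. The projector $Q$ also commutes with $\mathsf O$ and with the algorithm's operations, and it fixes the initial state.

**Lemma 4.3 (One-step bound).** *If the hidden register of $\Psi$ lies in $\mathcal H_0^{\otimes N}$, then*
$$\|Q(\mathsf C-\mathsf C')\Psi\|=O(\rho)\big(\|\Psi\|+\gamma\|h\Psi\|\big).$$

*Proof.* All operators involved preserve the address, so fix it. We use
$$\mathsf C-\mathsf C'=(T'-T)T^\dagger+T'(T'-T)^\dagger,\qquad\|T\|=\|T'\|=\sqrt2 .$$
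It suffices to bound the *creation term* $Q(J'^{\otimes N}-J^{\otimes N})T^\dagger\Psi$ and the *erasure term* $(J'^{\otimes N}-J^{\otimes N})^\dagger\Psi$.

*One column.* Put $V=b_+b_+^\dagger\otimes S+b_-b_-^\dagger\otimes S^{-1}$ and $G_-=SG^{-1}S^{-1}$. The latter rotates the plane of $e_*$ and $Sw$ through $-\sigma$. By (2),
$$J=V(|0\rangle\otimes I),\qquad J'=V(|0\rangle\otimes A_0+|1\rangle\otimes A_1),$$
where $A_0=(G+G_-)/2$ and $A_1=(G-G_-)/(2i)$. Writing out the two rotations gives
$$PA_0P=P-\alpha,\qquad\alpha=(1-\cos\sigma)(\bar w\bar w^\dagger+\Delta\Delta^\dagger),\qquad PA_0e_*=(\sin\sigma)\Delta, \tag{5}$$
$$\|A_0-I\|\le\sigma,\qquad\|PA_1e_*\|\le\sigma,\qquad\|PA_1P\|\le\sigma^2/2 . \tag{6}$$
Let $\Pi$ project onto the span of $e_*$ and the $e_\omega$ with $|\omega|\ge L/4+1$. Both $A_0$ and $A_1$ commute with $\Pi$, and on its kernel they equal $I$ and $0$. Put $h_0=\sum_j\Pi_j$.

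Write $\Psi=|\bot\rangle\Psi_\bot+V^{\otimes N}\Theta$ with $\Theta=\sum_{y\in\{0,1\}^N}|y\rangle\Theta_y$. Then $T^\dagger\Psi=\Psi_\bot-\Theta_0$. In the basis $b_\pm\otimes e_\omega$, the map $V$ is a signed permutation that moves $\omega$ by one. Hence
$$\|h_0\Theta\|\le\|h\Psi\|,\qquad\|h_0T^\dagger\Psi\|\le2\|h\Psi\| . \tag{7}$$

*A tensor inequality.* Suppose that an operator $\beta$ on $\mathcal H_0$ satisfies
$$0\preceq\beta\preceq2\sigma^2\Pi,\qquad2\alpha-\beta\preceq O(\rho^2\gamma)\Pi. \tag{8}$$
Apply the Bonferroni inequalities to the commuting family $(\alpha_j)_j$, and separately to $(\beta_j)_j$. Since $\sigma^4\le\rho^2\gamma^2$, on $\mathcal H_0^{\otimes N}$ we obtain
$$I+(I-\beta)^{\otimes N}-2(I-\alpha)^{\otimes N}\preceq\sum_j(2\alpha-\beta)_j+\sum_{i<j}\beta_i\beta_j\preceq O(\rho^2)(1+\gamma h_0)^2 . \tag{9}$$

*The creation term.* Keeping only the factors of $Q$ on the addressed cell can only increase the norm. We have $Q_1J'=J'$ and $J^\dagger J'=A_0$. Thus, for $f\in\mathcal H_0^{\otimes N}$, the quantity $\|Q_1^{\otimes N}(J'^{\otimes N}-J^{\otimes N})f\|^2$ is the quadratic form of the left side of (9), with $I-\beta=J^\dagger Q_1J$.

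The identity $(S^{-1}-S)(e_*+\tau v)=4\tan(\sigma/2)\bar w$ shows that
$$\beta=\frac{4\tan^2(\sigma/2)}{1+\tau^2\|v\|^2}\,\bar w\bar w^\dagger\succeq2(1-\cos\sigma)(1-\gamma)\,\bar w\bar w^\dagger .$$
By (5), $2\alpha-\beta\preceq\sigma^2(\gamma+\|\Delta\|^2)\Pi$. Since $\sigma^2(\gamma+L^{-2})\le\rho^2\gamma$, condition (8) holds. Now (7) and (9) bound the creation term.

*The erasure term.* This term equals
$$\big((A_0^\dagger)^{\otimes N}-I\big)\Theta_0+E\Theta,\qquad E=\sum_{y\ne0}\langle y|\otimes\bigotimes_jA_{y_j}^\dagger P .$$
The squared norm of the first summand is again the quadratic form in (9), now with
$$I-\beta=PA_0A_0^\dagger P=(I-\alpha)^2+(\sin^2\sigma)\Delta\Delta^\dagger\quad\text{on }\mathcal H_0 .$$
Here $\beta\succeq0$ because $A_0$ is a contraction, and $2\alpha-\beta=\alpha^2+(\sin^2\sigma)\Delta\Delta^\dagger$. So (8) holds, and (7) and (9) bound this summand.

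For the second summand, put $B_i=A_i^\dagger PA_i$, so that $EE^\dagger=\sum_{y\neq0}\bigotimes_jB_{y_j}$. Since $B_0+B_1\preceq I$, we have $\|E\|\le1$. For a unit vector $f\in\mathcal H$, (6) gives
$$\|PA_1f\|\le\sigma|\langle e_*,A_0f\rangle|+\tfrac32\sigma^2 .$$
Therefore
$$\|PA_0f\|^2+\frac{\|PA_1f\|^2}{2\sigma^2}\le\|A_0f\|^2+\tfrac94\sigma^2\le1+3\sigma^2 .$$
Expanding the following tensor power into positive terms, we conclude that
$$EE^\dagger\preceq2\sigma^2\Big(B_0+\frac{B_1}{2\sigma^2}\Big)^{\otimes N}\preceq2\sigma^2e^{3\sigma^2h_0}.$$
The map $E$ preserves the value of $h_0$. On eigenspaces with $\sigma^2h_0\le1$ its norm is at most $7\sigma$. On the others it is at most $1\le\sigma^2h_0\le\rho\gamma h_0$. Together with (7), this completes the proof. $\square$

### 4.5 Proof of indistinguishability

*Proof of Theorem 4.1(3).* Let $\Psi$ and $\Psi'$ be the states of the NO and YES runs at the same time. Initially $Q\Psi=\Psi'$. Operations common to both runs preserve $\|Q\Psi-\Psi'\|$. At a compression step,
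$$Q\mathsf C\Psi-\mathsf C'\Psi'=Q(\mathsf C-\mathsf C')\Psi+\mathsf C'(Q\Psi-\Psi').$$
By Lemmas 4.2 and 4.3, each of the $2q$ steps adds $O(\rho(1+\kappa))$ to the distance. Since $Q\Psi'=\Psi'$, the final states satisfy
$$\operatorname{Re}\langle\Psi,\Psi'\rangle=\operatorname{Re}\langle Q\Psi,\Psi'\rangle\ge1-O(q\rho(1+\kappa)).$$
Thus $\|\Psi-\Psi'\|^2=O(q\rho(1+\kappa))$, and the acceptance probabilities differ by at most $2\|\Psi-\Psi'\|$. $\square$

## 5 Junta Testing with Two-Sided Error

Both lower bounds choose $r\ge1$ and $\gamma\le1$ with
$$\gamma NC_1^{-r}\ge100m, \tag{10}$$
and let $L$ be the largest even integer at most $r\sqrt{m/\delta}$. For small enough $\varepsilon_0$ we have $L\ge C_1r$, so Theorem 4.1 applies.

By (10) and the Chernoff bound, $\mu_0$ gives a YES table with probability at least $0.99$. Under $\mu_1$, all densities are at least $16\delta/m$, so Lemma 2.9 gives a NO table with probability at least $0.99$. By Lemma 2.8, the mean acceptance probabilities of any tester differ by at least $1/4$.

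### 5.1 Forward-only unitaries and channels

*Proof of Theorem 1.1.* The upper bound follows from Fact 2.2 and Theorem 3.2. All samples can be drawn in advance, so the tester is nonadaptive.

For the lower bound, padding lets us assume $m\le k/(300C_1)$, at the cost of a constant factor. Take $\gamma=1$ and the largest $r$ satisfying (10). Then $r=\Theta(\log(2k/m))$. By Lemma 2.9(2), the tester induces a classical test on $q$ rows with the same mean acceptance probabilities. Theorem 4.1(2) gives $3Ne^{-L^2/(256q)}\ge1/4$. Hence
$$q=\Omega\Big(\frac{L^2}{\log k}\Big)=\Omega\Big(\frac{m\log^2(2k/m)}{\delta\log k}\Big).\qquad\square$$

### 5.2 Boolean functions and unitaries with inverse access

*Proof of Theorem 1.2.* The upper bound follows from Facts 2.2 and 2.3 and Theorem 3.3.

For the lower bound, first suppose $m\le k/(1200C_1)$. Put $\Lambda=2+\sqrt{\delta k}/m$, and let $r$ be the largest integer with $C_1^{r-1}\le\Lambda$. Then $r=\Theta(\ell)$. Choose $\gamma$ to give equality in (10). For large $k$,
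$$\gamma\le300C_1m\Lambda/k\le1 .$$
Suppose that, for a small constant $c>0$,
$$1\le q\le c\min\left\{\sqrt{\frac k\delta},\ \frac{m\ell^2}{\delta(\ell+\log m)}\right\}.$$
Then $q\le3c\sqrt{k/\delta}\,\ell/\Lambda$. Since $L=\Theta(\ell\sqrt{m/\delta})$, we obtain
$$\frac{q\sqrt\gamma}L=O(c),\qquad\frac{L^2}q=\Omega\Big(\frac{\ell+\log m}c\Big).$$
Also $\ln(\gamma N)=\ln(100mC_1^r)=O(\ell+\log m)$. For small $c$ this gives $\kappa\le1$. Theorem 4.1(3) then bounds the difference in acceptance probabilities by $O(\sqrt c)<1/4$, a contradiction.

We now check the two special cases. Since $\ell\ge1$, the lower bound is $\Omega(\sqrt{k/\delta})$ whenever $m/\log(2m)=\Omega(\sqrt{\delta k})$. This covers case 1. It also covers $m=\lfloor k/(1200C_1)\rfloor$, so padding handles all larger $m$. In case 2 we have $\ell=\Theta(\log(2+\delta k))$ and $\log m=O(\ell)$, with constants depending on $\eta$. Moreover $m\ell/\delta=O(\sqrt{k/\delta})$, so the two bounds match. $\square$

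## 6 Junta Testing with One-Sided Error

Call a pair $(\beta,t)$ *attainable* if some row law $\mathcal D$ on $\{0,1\}^N$ has the following two properties.

- It hits every set of $m$ columns with probability at least $\beta$.
- Any $t$ rows in its support have at least $m$ common zero columns.

### 6.1 Tables without small covers

**Lemma 6.1.** *The pair $(m/N,\,N-m)$ is attainable. There is a constant $C_2\ge2$ such that, if $C_2m/N\le\beta\le2^{-10}$, then $(\beta,t)$ is attainable with $t=\Omega\big((m/\beta)\log(\beta N/m)\big)$.*

*Proof.* For the first claim, take a uniformly random standard basis vector.

For the second, put $B=\lfloor m/(4\beta)\rfloor$, $H=N/B\ge4\beta N/m$, and $D=2\lceil\log H\rceil+4$. Form a matrix with $DB$ rows in which each column chooses $D$ independent uniform rows and places ones there. Let $\mathcal D$ be a uniformly random row.

Put $x=4m/B\le1/32$. A fixed set of $m$ columns makes $Dm$ choices. Each repeats an earlier choice with conditional probability at most $m/B$. So at least half are repeats with probability at most $x^{Dm/2}$. A union bound over all such sets gives total probability at most
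$$(eN/m)^mx^{Dm/2}=(4eHx^{D/2-1})^m\le(4ex)^m<1/2 .$$
Outside this event, each set is hit by a fraction at least $m/(2B)\ge\beta$ of the rows.

Next fix $t=\lfloor DB/8\rfloor$ rows. The number of columns vanishing on all of them is binomial, with mean at least $N(7/8)^D\ge B\sqrt H/3\ge2m$. The probability that some $t$ rows leave fewer than $m$ zero columns is therefore at most $2^{DB}e^{-B\sqrt H/24}$. This is below $1/2$ for large $C_2$, so some matrix has both properties. $\square$

### 6.2 Proof of the bounds

**Lemma 6.2 (Dilution).** *If $(\beta,t)$ is attainable and $\beta\ge8\delta$, then a one-sided tester needs $\Omega(t\beta/\delta)$ queries in the forward settings and $\Omega(t\sqrt{\beta/\delta})$ queries in the reversible settings.*

*Proof.* Let $\mathcal D_s$ draw from $\mathcal D$ with probability $s$ and return the zero row otherwise. Let $p(s)$ be the mean rejection probability of a $q$-query tester when the rows are independent with law $\mathcal D_s$. At $s_0=8\delta/\beta$, Lemma 2.9(1) gives $p(s_0)\ge1/2$.

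*Forward settings.* Take $F$ from Lemma 2.9(2). Consider a $q$-tuple from the support of $\mathcal D_{s_0}$ with at most $t$ nonzero rows. The uniform law on its entries produces only YES tables, so $F$ has mean one under that law. Hence $F=1$ at this tuple. Markov's inequality now gives $1/2\le qs_0/(t+1)$.

*Reversible settings.* By the polynomial method [BBC+01], the rejection probability is a sum of terms that each depend on at most $2q$ rows. So $p$ is a polynomial of degree at most $2q$. Tables with at most $t$ nonzero rows are never rejected. Thus $p(s)\le\binom R{t+1}s^{t+1}$, and $p$ vanishes to order at least $t+1$ at zero.

The trigonometric polynomial $p(\sin^2\varphi)$ has degree at most $4q$ and is bounded by one on $\mathbb R$. It is therefore bounded by $e^{4q|\operatorname{Im}\varphi|}$ on $\mathbb C$. Since $|\sin\varphi|\ge|\operatorname{Im}\varphi|$, we get $|p(z)|\le e^{4q\sqrt{|z|}}$. The maximum principle for $p(z)/z^{t+1}$ on $|z|\le e^2s_0$ gives
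$$1/2\le p(s_0)\le\exp\big(4eq\sqrt{s_0}-2(t+1)\big).$$
Hence $q=\Omega(t/\sqrt{s_0})$. $\square$

*Proof of Theorem 1.3.* The upper bounds follow from Fact 2.2 and Theorems 3.2 and 3.3. For the lower bounds, apply Lemma 6.2 to the pairs of Lemma 6.1. Recall that $N-m\ge k/3$. Each choice below is admissible when $\varepsilon_0$ is small enough.

In the forward settings, take $\beta=2^{-10}$ if $C_2m/N\le2^{-10}$. This gives $\Omega(m\log(2k/m)/\delta)$. Otherwise $m=\Theta(k)$, and the pair $(m/N,N-m)$ gives $\Omega(k/\delta)$.

In the reversible settings, use $(m/N,N-m)$ if $8\delta\le m/N$. This gives $\Omega(\sqrt{km/\delta})$. Otherwise take $\beta=8C_2\delta$, which gives $\Omega(m\log(2+\delta k/m)/\delta)$. $\square$
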